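\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\spn}{span}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Optimal Rate of Projection Methods for\\
Two Convex Sets in Random Relative Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many projections are needed to find the common point of two
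closed convex sets in $\RR^n$ when one set is rotated uniformly at random about
that point. Suppose that the tangent cones have statistical dimensions at most
$an$ and $bn$, with $a,b>0$ fixed and $a+b<1$, and put
$\rho=\sqrt{ab/((1-a)(1-b))}$. As $\varepsilon\to0$ with
$\log(1/\varepsilon)=o(n)$, the minimax number of projections for relative
error $\varepsilon$ is $(2+o(1))\log(1/\varepsilon)/\log(1/\rho)$. The upper
bound needs no smoothness, interior point or conic structure. It is attained by
a deep kernel of over-relaxed projections, calibrated by random probes. The
lower bound applies to every randomized algorithm and already holds for affine
subspaces.

\medskip\noindent\textbf{Keywords}\enspace Convex feasibility $\cdot$ Projection
methods $\cdot$ Statistical dimension $\cdot$ Oracle complexity

\medskip\noindent\textbf{Mathematics Subject Classification (2020)}\enspace
65K05 $\cdot$ 90C25 $\cdot$ 90C60 $\cdot$ 60D05
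\end{abstract}

\section{Introduction}

Given closed convex sets $X,Y\subset\RR^n$ that intersect, and access to their
projections $P_X$ and $P_Y$, the convex feasibility problem is to
\begin{equation}\label{eq:CFP}
\text{find } z\in S:=X\cap Y.
\end{equation}
Barros \cite{Barros} extended the centralized circumcentered-reflection method
\cite{BBIS} to a family, ecCRM, with two design choices: a kernel of arbitrary
depth, and a point on the segment from a point to its projection. His
experiments on low-rank matrices lie outside the smooth setting where these
methods are known to be superlinear \cite{Barros,BBIS,BC1}. They raise a basic
question. What is the best rate per projection that any such design can reach?

We answer it for sets in random relative position: one set is rotated
uniformly at random about a common point $s$. This is the standard model for
convex demixing and for recovery from noiseless Gaussian measurements
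\cite{ALMT}. Let the tangent cones at $s$ have statistical dimensions at most
$an$ and $bn$. We take $a+b<1$, the range in which the kinematic formula of
\cite{ALMT} guarantees $S=\{s\}$ with high probability, and set
\begin{equation}\label{eq:rho}
\rho:=\sqrt{\frac{ab}{(1-a)(1-b)}}<1.
\end{equation}
Our main result (Corollary~\ref{cor:minimax}) is that, for fixed $a,b>0$ and as
$\varepsilon\to0$ with $\log(1/\varepsilon)=o(n)$, the minimax cost of relative
error $\varepsilon$ is
\[
(2+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\rho)}\quad\text{projections.}
\]
Thus the two numbers that decide whether $s$ can be recovered also give the
optimal speed of recovery, and arbitrary convex sets are no harder than affine
subspaces.

The method that attains this cost (Section~\ref{sec:alg}) uses both design
choices of \cite{Barros}, but continues the segment beyond the projection. It
converges on every consistent instance (Section~\ref{sec:conv}), and
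Section~\ref{sec:rate} proves its rate in the random model. For cones, two
fixed relaxation parameters suffice, and we give a finite-$n$ bound with
absolute constants. Section~\ref{sec:lower} proves the lower bound, which
covers every kernel, every circumcenter step and any amount of memory.

Sharp deterministic rates are known for subspaces \cite{BC2,FG1,Exch}, and
locally for smooth sets \cite{FG2}. For random subspaces, $\rho$ is the
Chebyshev rate associated with Wachter's law of principal angles
\cite{Wachter}, and it also arises in sketched least squares \cite{LP}. For a
convex constraint of statistical dimension $m_0$ and $m$ Gaussian
measurements, Oymak, Recht and Soltanolkotabi \cite{ORS} prove a
dimension-free rate for projected gradient descent when $m>4m_0$. Berthier,
Montanari and Nguyen \cite{BMN} obtain the rate $\sqrt{m_0/m}$ for approximate
message passing (AMP), for a fixed number of iterations as $n\to\infty$.

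Our kernel itself is not new. It is a generalized alternating projection
\cite{FG1}, and its parameters are those of orthogonal or vector AMP
\cite{MP,RSF}, whose state evolution predicts \eqref{eq:rho}. The difficulty
is to justify that prediction to high accuracy for arbitrary sets. For
nonseparable maps such as $P_X$, the available analyses cover a fixed number of
iterations \cite{BMN,FPRSS} or, for Gaussian matrices, $o(\log n)$ of them
\cite{Reeves}. The longer horizons of \cite{LW} require separability. We cover
a number of iterations proportional to $n$. The new ingredient is
Lemma~\ref{lem:step}, which shows that the deviation from the predicted
behavior contracts at the same rate as the error itself.

\subsection{Preliminaries}

We write $\delta(z):=\max\{\dist(z,X),\dist(z,Y)\}$, and $R_Z:=2P_Z-\Id$ for
the nonexpansive reflector of a closed convex set $Z$. If $0\in Z$, its
tangent cone at $0$ is its closed conic hull $K_Z$, and we put
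\[
\sd(Z):=\EE\|P_{K_Z}g\|^2,\qquad g\sim\mathcal N(0,I_n).
\]
This is the statistical dimension of $K_Z$. For a subspace it equals the
dimension. The letters $c,C$ denote positive constants, which may change from
line to line and are absolute unless stated otherwise.

\begin{assumption}[Random relative position]\label{ass:main}
We have $X=s+UX_0$ and $Y=s+Y_0$, where $X_0,Y_0$ are closed convex sets
containing $0$ and $U$ is a Haar orthogonal matrix. The data $s,X_0,Y_0$ and
the starting point $z_0$ are deterministic. Moreover,
\[
\sd(X_0)\le an,\qquad \sd(Y_0)\le bn,\qquad a,b>0,\quad a+b<1.
\]
\end{assumption}

Define $\varphi,\psi\in(0,\pi/2)$ by $\sin^2\varphi=a$ and $\sin^2\psi=b$.
Then $\varphi+\psi<\pi/2$ and $\rho=\tan\varphi\tan\psi$.

\begin{definition}[Aperture]
Let $Z\ni0$ be closed and convex. Its \emph{aperture} at $z\ne0$ is the angle
$\theta_Z(z)\in[0,\pi/2]$ with $\dist(z,Z)=\|z\|\cos\theta_Z(z)$. Its
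\emph{mean aperture} at scale $\sigma>0$ is
$\bar\theta_Z(\sigma):=\EE\,\theta_Z(\sigma u)$, where $u$ is uniform on the
unit sphere.
\end{definition}

The function
$F_Z(z):=\|z\|^2-\dist(z,Z)^2=\max_{y\in Z}(2\langle z,y\rangle-\|y\|^2)$ is
convex, with gradient $2P_Zz$. Since $\langle z-P_Zz,P_Zz\rangle\ge0$,
\begin{equation}\label{eq:F}
\|P_Zz\|\le\sqrt{F_Z(z)}=\|z\|\sin\theta_Z(z).
\end{equation}

\begin{lemma}\label{lem:ap}
Let $Z\ni0$ be closed and convex.
\begin{enumerate}[label=(\roman*)]
\item For each unit vector $u$, the map $\sigma\mapsto\theta_Z(\sigma u)$ is
continuous and nonincreasing, with limit $\theta_{K_Z}(u)$ at $0$. Hence
$\bar\theta_Z$ extends to a continuous nonincreasing function on $[0,\infty]$.
\item The map $u\mapsto\theta_Z(\sigma u)$ is $3$-Lipschitz on the unit
sphere. For uniform $u$,
$\PP(|\theta_Z(\sigma u)-\bar\theta_Z(\sigma)|>t)\le2e^{-ct^2n}$.
\item $|\bar\theta_Z(0)-\arcsin\sqrt{\sd(Z)/n}\,|\le C/\sqrt n$.
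\end{enumerate}
\end{lemma}

\begin{proof}
We have $\cos\theta_Z(\sigma u)=\dist(u,Z/\sigma)$, and the sets $Z/\sigma$
increase to a dense subset of $K_Z$ as $\sigma\downarrow0$. This gives (i).

By \eqref{eq:F}, $\sqrt{F_Z}$ is $1$-Lipschitz, as is $\dist(\cdot,Z)$. So the
sine and cosine of $\theta_Z(\sigma u)$ are $1$-Lipschitz in $u$, and the angle
is $(\pi/\sqrt2)$-Lipschitz. Concentration on the sphere \cite{MS} gives (ii).

For (iii), let $\theta:=\theta_{K_Z}(u)$. By (ii),
$\|\theta-\bar\theta_Z(0)\|_{L^2}\le C/\sqrt n$. Therefore
$\|\sin\theta\|_{L^2}=\sqrt{\sd(Z)/n}$ and
$\|\cos\theta\|_{L^2}=\sqrt{1-\sd(Z)/n}$ are within $C/\sqrt n$ of
$\sin\bar\theta_Z(0)$ and $\cos\bar\theta_Z(0)$, respectively.
\end{proof}

\section{The DOC Algorithm}\label{sec:alg}

\begin{definition}[Centralizer and kernel]
For $\lambda,\lambda'\ge1$, let
\[
N_Z^\lambda:=\Id+\lambda(P_Z-\Id),\qquad
T_{\lambda,\lambda'}:=N_Y^{\lambda'}N_X^{\lambda}.
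\]
\end{definition}

The operator $N_X^\lambda$ is the interpolation $\alpha\,\Id+(1-\alpha)P_X$ of
\cite{Barros}, taken at $\alpha=1-\lambda\le0$. If $Z$ is a cone, $z\notin Z$
and $\lambda=1/\cos^2\theta_Z(z)$, then $N_Z^\lambda z$ is orthogonal to $z$.
We aim for this right angle at the unknown solution, and call the method
\emph{deep orthogonal centralization} (DOC).

\begin{definition}[DOC method]\label{def:DOC}
Fix an integer depth $B\ge4$ and a number $M\ge1$. If $\delta(z_j)=0$, set
$z_{j+1}=z_j$. Otherwise, proceed as follows.
\begin{enumerate}
\item Draw $v$ uniformly from the sphere of radius $M\delta(z_j)$ about $0$.
For $Z\in\{X,Y\}$, let $\lambda_Z$ be the ratio
$\|v\|^2/\dist(z_j+v,Z)^2\in(0,\infty]$, clipped to $[1,M]$.
\item Compute $z':=(T_{\lambda_X,\lambda_Y})^Bz_j$.
\item If $\delta(z')\le\delta(z_j)/B$, \emph{accept} $z_{j+1}:=z'$. If not, let
$z_{j+1}$ be the projection of $z_j$ onto the farther of the two sets.
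\end{enumerate}
\end{definition}

\begin{remark}[Computational note]
An iteration uses at most $B+3$ projections onto each set and stores $O(1)$
vectors. Step~1 estimates the mean apertures near the current scale, in the
spirit of Monte Carlo divergence estimation \cite{MMB}. Step~3 is a residual
safeguard of a familiar kind; compare \cite{TP}.
\end{remark}

\section{Convergence of DOC}\label{sec:conv}

Convergence does not depend on the random model.

\begin{theorem}[Global convergence]\label{thm:global}
Let $X,Y$ be any closed convex sets with $S\neq\varnothing$. For every $z_0$
and every outcome of the probes, the DOC iterates converge to a point of $S$.
\end{theorem}

\begin{proof}
Assume $\delta(z_j)>0$ for all $j$. A relaxed projection moves a point $z$ by
at most $M\delta(z)$, and $\delta$ is $1$-Lipschitz. An accepted step therefore
has length at most $(1+M)^{2B}\delta(z_j)$.

A rejection gives $z_{j+1}\in X\cup Y$ and $\delta(z_{j+1})\le2\delta(z_j)$.
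The factor $2$ can be dropped if $z_j\in X\cup Y$. So a run of rejections at
most doubles $\delta$, and consecutive accepted indices $j<j'$ satisfy
$\delta(z_{j'})\le2\delta(z_j)/B\le\delta(z_j)/2$. Hence the accepted steps
have finite total length. At a rejection,
\begin{equation}\label{eq:reject}
\|z_{j+1}-x\|^2\le\|z_j-x\|^2-\delta(z_j)^2\qquad\text{for all }x\in S.
\end{equation}
It follows that $\|z_j-x\|$ converges for every $x\in S$.

Also $\delta(z_j)\to0$: by the halving above if infinitely many steps are
accepted, and by summing \eqref{eq:reject} otherwise. Thus $(z_j)$ has a
cluster point $\bar z\in S$, and the limit of $\|z_j-\bar z\|$ must be $0$.
\end{proof}

\section{Convergence rate of DOC}\label{sec:rate}

We will show that the errors lie in an orthogonal sum $E_X\oplus E_Y$, where
the distance to $X$ is nearly radial on $E_X$ and the distance to $Y$ is nearly
radial on $E_Y$. Ideally, the error jumps between these two subspaces and is
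multiplied alternately by $\tan\varphi$ and $\tan\psi$. The first lemma
controls the part of the error that lies in the wrong subspace.

For parameters $\kappa_0>0$ and $\mu\in(0,1]$, and a subspace $E$, define
\begin{equation}\label{eq:norm}
[z]_E:=\|P_Ez\|+\frac{\|P_{E^\perp}z\|}{\kappa_0\sqrt\mu}.
\end{equation}

\begin{lemma}[Single-step rate]\label{lem:step}
Let $Z\ni0$ be closed and convex, and let $\lambda=1/\cos^2\vartheta$ with
$\vartheta\in[0,\pi/2)$. Let $R>0$ and
$\max\{\kappa_0,\sin\vartheta\cos\vartheta\}\le\kappa\le1/2$. Suppose that
\begin{equation}\label{eq:radial}
\bigl|\dist(w,Z)^2-\|w\|^2\cos^2\vartheta\bigr|\le(\mu\kappa R)^2
\qquad\text{for all }w\in E\text{ with }\|w\|\le2R.
\end{equation}
Then $[z]_E\le R$ implies
\[
[N_Z^\lambda z]_{E^\perp}\le
\lambda\kappa\bigl(1+4\sqrt\mu\,\kappa/\kappa_0\bigr)R.
\]
\end{lemma}

\begin{proof}
Put $d:=\sin^2\vartheta$ and $\gamma:=2d-1$. Then
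\[
N_Z^\lambda=\lambda(P_Z-d\,\Id)=\tfrac\lambda2(R_Z-\gamma\,\Id),\qquad
d(1-d)\le\kappa^2,\qquad \gamma^2\ge1-4\kappa^2.
\]
In particular $N_Z^\lambda$ is $\lambda$-Lipschitz. Write $z=\zeta+r$ with
$\zeta\in E$ and $r\perp E$, and note that $\|\zeta\|+\|r\|/\kappa\le R$.

\emph{Points of $E$.} Let $w\in E$ with $\|w\|\le R$, let $e\in E$ be a unit
vector, and let $\tau:=\mu R$. Convexity of $F_Z$ and \eqref{eq:radial} give
\[
2\tau\langle P_Zw,e\rangle\le F_Z(w+\tau e)-F_Z(w)
\le2d\tau\langle w,e\rangle+d\tau^2+2(\mu\kappa R)^2.
\]
So $\|P_EP_Zw-dw\|\le\mu R(d/2+\kappa^2)$. The same argument for the convex
function $\dist(\cdot,Z)^2$ bounds this norm by $\mu R((1-d)/2+\kappa^2)$.
Since $\min\{d,1-d\}/2\le d(1-d)$, we obtain
\begin{equation}\label{eq:scalar}
\|P_ER_Zw-\gamma w\|=2\|P_EP_Zw-dw\|\le4\mu\kappa^2R.
\end{equation}

\emph{The component in $E$.} Let $o:=P_ER_Zz-\gamma\zeta$. For $h\in E$ with
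$\|h\|\le\|r\|/\kappa$, apply \eqref{eq:scalar} at $w=\zeta+h$ and use the
nonexpansiveness of $R_Z$:
\[
\|o-\gamma h\|\le\|R_Zz-R_Z(\zeta+h)\|+4\mu\kappa^2R
\le\sqrt{\|r\|^2+\|h\|^2}+4\mu\kappa^2R.
\]
If $o\ne0$, take $h$ parallel to $o$, of length
$\sqrt{1-4\kappa^2}\,\|r\|/(2\kappa)$, with $\gamma\langle h,o\rangle\le0$. The
left side is then at least $\|o\|+(1-4\kappa^2)\|r\|/(2\kappa)$, and the square
root equals $\|r\|/(2\kappa)$. Hence $\|o\|\le2\kappa\|r\|+4\mu\kappa^2R$, that
is,
\begin{equation}\label{eq:wrong}
\|P_EN_Z^\lambda z\|\le\lambda\kappa\,(\|r\|+2\mu\kappa R).
\end{equation}

\emph{The component in $E^\perp$.} Let $y:=P_Z\zeta$. If $\zeta\ne0$, then
$\|P_{E^\perp}y\|$ is at most the height of the triangle $0,y,\zeta$ over its
side $[0,\zeta]$. With $\theta:=\theta_Z(\zeta)$, \eqref{eq:F} gives
\[
\|P_{E^\perp}y\|^2\le\frac{\|y\|^2\|\zeta-y\|^2}{\|\zeta\|^2}
\le\|\zeta\|^2\sin^2\theta\cos^2\theta\le\kappa^2\|\zeta\|^2+(\mu\kappa R)^2.
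\]
The last step uses \eqref{eq:radial} and the fact that $x(1-x)$ is
$1$-Lipschitz on $[0,1]$. If $\zeta=0$, then $y=0$. In both cases, the
Lipschitz bound on $N_Z^\lambda$ yields
\begin{equation}\label{eq:right}
\|P_{E^\perp}N_Z^\lambda z\|\le
\lambda\kappa\,(\|\zeta\|+\|r\|/\kappa+\mu R).
\end{equation}
Finally, combine \eqref{eq:wrong} and \eqref{eq:right} with
$\|r\|/\kappa\le\sqrt\mu R$. This gives
$[N_Z^\lambda z]_{E^\perp}\le
\lambda\kappa(1+\sqrt\mu+\mu+2\sqrt\mu\,\kappa/\kappa_0)R$, which implies the
claim.
\end{proof}

Up to the terms in $\mu$, inequalities \eqref{eq:wrong} and \eqref{eq:right}
form a triangular system. For $\kappa=\sin\vartheta\cos\vartheta$, both diagonal
entries equal $\tan\vartheta$, so the Lipschitz constant does not enter the
rate. For linear maps, this is the mechanism behind Haagerup's inequality
\cite{Haagerup}.

The next lemma supplies the two subspaces. It combines the conditioning
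technique of \cite{Bolthausen,RSF} with Milman's proof of Dvoretzky's theorem
\cite{MS}.

\begin{lemma}[Radial subspaces]\label{lem:explore}
Let Assumption~\ref{ass:main} hold with $s=0$. Let $t\in(0,1]$, and let
$K\ge1$ be an integer with $K\log(2/t)\le ct^2n$. Consider a randomized
procedure that accesses $U$ only through at most $K$ calls to $P_X$. There are
random subspaces $E_X\perp E_Y$ such that:
\begin{enumerate}[label=(\roman*)]
\item all arguments and values of these calls lie in $E_X\oplus E_Y$, and the
first argument lies in $E_X$;
\item with probability at least $1-Ce^{-ct^2n}$,
\[
|\theta_Z(w)-\bar\theta_Z(\|w\|)|\le t
\qquad\text{for }Z\in\{X,Y\}\text{ and all }w\in E_Z\setminus\{0\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\bar\theta_X=\bar\theta_{X_0}$ is deterministic. Fix the internal
randomness, and add dummy calls so that there are exactly $K$. We construct
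orthonormal vectors $e_1,\dots,e_{2K}$ together with $f_l=U^\top e_l$.

Let $z$ be the argument of the $i$th call. Choose $e_{2i-1}$ so that
$z\in\spn\{e_l:l<2i\}$, and reveal $f_{2i-1}$. The vector $P_{X_0}U^\top z$ is
now known. Choose $f_{2i}$ so that this vector lies in $\spn\{f_l:l\le2i\}$,
and reveal $e_{2i}$. This determines $P_Xz=UP_{X_0}U^\top z$. Thus (i) holds
with
\[
E_X:=\spn\{e_1,e_3,\dots,e_{2K-1}\},\qquad
E_Y:=\spn\{e_2,e_4,\dots,e_{2K}\}.
\]
By invariance of Haar measure, each revealed vector is, given the past, uniform
among the unit vectors orthogonal to its predecessors.

We prove (ii) for $Y$. The proof for $X$ is the same, using $X_0$ and the
vectors $f_{2i-1}$. On an enlarged probability space, put
\[
g_i:=\chi_ie_{2i}+\sum_{l<2i}\gamma_{il}e_l,
\]
where $\chi_i$ has the chi distribution with $n-2i+1$ degrees of freedom and
the $\gamma_{il}$ are standard normal. All these auxiliary variables are
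independent of each other and of $U$. Given the past, $g_i$ is standard
Gaussian, so $g_1,\dots,g_K$ are independent.

For a fixed unit vector $x\in\RR^K$, let $g:=\sum_ix_ig_i$. Then
\[
\Bigl\|\sum_ix_ie_{2i}-\frac g{\|g\|}\Bigr\|\le
\max_i\Bigl|1-\frac{\chi_i}{\sqrt n}\Bigr|
+\frac1{\sqrt n}\Bigl(\sum_l\Bigl(\sum_{i:\,2i>l}x_i\gamma_{il}\Bigr)^2\Bigr)^{1/2}
+\Bigl|1-\frac{\|g\|}{\sqrt n}\Bigr|.
\]
The inner sums are at most $2K$ independent centered Gaussians of variance at
most $1$. By Gaussian concentration, the right side is at most $t/30$ outside
an event of probability $CKe^{-c_1t^2n}$, where $c_1>0$ is absolute. Since
$g/\|g\|$ is uniform, Lemma~\ref{lem:ap}(ii) gives, for each fixed $\sigma$,
\begin{equation}\label{eq:point}
\Bigl|\theta_Y\Bigl(\sigma\sum_ix_ie_{2i}\Bigr)-\bar\theta_Y(\sigma)\Bigr|\le t/5,
\end{equation}
with a failure probability of the same form. This includes the limits
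$\sigma=0$ and $\sigma=\infty$, which are again $3$-Lipschitz functions on the
sphere.

Take a $(t/30)$-net of the unit sphere of $\RR^K$ with at most $(90/t)^K$
points. Take also a partition of $[0,\infty]$ into at most $C/t$ intervals, on
each of which $\bar\theta_Y$ varies by at most $t/2$. If $c$ is small, a union
bound gives \eqref{eq:point} at all net points and all endpoints, with the
required probability. The Lipschitz property extends the estimate to all $x$ at
a cost of $t/10$. Monotonicity extends it to all $\sigma$ at a cost of $t/2$.
\end{proof}

We first apply the lemmas with fixed parameters. Here the constants do not
depend on $a$ and $b$, which may therefore vary with $n$.

\begin{theorem}[Fixed relaxations]\label{thm:fixed}
Let Assumption~\ref{ass:main} hold with $\sd(X_0)=an$ and $\sd(Y_0)=bn$. Let
$0<\eta<1-\rho$, $\nu:=n\min\{a,b\}$ and $T:=T_{1/(1-a),\,1/(1-b)}$. There is
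$r_0\in(0,\infty]$, depending only on $X_0,Y_0,\eta$ and infinite when both
sets are cones, with the following property. If $\|z_0-s\|<r_0$, then with
probability at least $1-Ce^{-c\eta^8\nu}$,
\[
\|T^kz_0-s\|\le(\rho+\eta)^k\|z_0-s\|
\qquad\text{for all }k\le c\eta^8\nu/\log n.
\]
\end{theorem}

\begin{proof}
Take $s=0$. We may assume that $z_0\ne0$ and that the range of $k$ contains
$1$. Set
\[
\kappa_X:=\sqrt{a(1-a)},\qquad \kappa_Y:=\sqrt{b(1-b)},\qquad
\kappa_0:=\min\{\kappa_X,\kappa_Y\},
\]
and let $\mu:=(\eta/24)^2$ and $t:=\mu^2\kappa_0/36$. Since
$\kappa_0^2\ge\min\{a,b\}/2$, the number $t^2n$ is at least an absolute multiple
of $\eta^8\nu$. For $c$ small, Lemma~\ref{lem:explore} therefore covers all the
iterations and one further call to $P_X$, and the error in
Lemma~\ref{lem:ap}(iii) is at most $t$.

Choose $\sigma_0$ so that both mean apertures vary by at most $t$ on
$[0,\sigma_0)$. For cones, take $\sigma_0=\infty$. On the event of
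Lemma~\ref{lem:explore}, $|\theta_X(w)-\varphi|\le3t$ for all $w\in E_X$ with
$0<\|w\|<\sigma_0$. Hence
\[
|\cos^2\theta_X(w)-\cos^2\varphi|\le3t(2\kappa_X+3t)\le\mu^2\kappa_X^2/4.
\]
So \eqref{eq:radial} holds for $(X,E_X,\varphi,\kappa_X)$ whenever
$2R<\sigma_0$, and likewise for $(Y,E_Y,\psi,\kappa_Y)$.

All iterates and half-iterates lie in $E_X\oplus E_Y$. On this space
$[\cdot]_{E_X^\perp}=[\cdot]_{E_Y}$ and $[\cdot]_{E_Y^\perp}=[\cdot]_{E_X}$. We
may thus apply Lemma~\ref{lem:step} to $X$ and $Y$ alternately, starting from
$R=[z_0]_{E_X}=\|z_0\|$. We have $\rho\kappa_X/\kappa_Y=a/(1-b)<1$, and
similarly $\rho\kappa_Y/\kappa_X<1$. Each application of $T$ therefore
multiplies $R$ by at most
\[
\rho\,(1+4\sqrt\mu)(1+4\sqrt\mu/\rho)\le\rho+24\sqrt\mu=\rho+\eta<1.
\]
All values of $R$ are at most $A\|z_0\|$, where $A:=1+(1+4/\rho)\tan\varphi$.
Take $r_0:=\sigma_0/(2A)$ and use $\|\cdot\|\le[\cdot]_{E_X}$.
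\end{proof}

For general sets, the right parameters depend on the scale. However, the mean
apertures are monotone and bounded, so they can change appreciably on only
boundedly many scales. This removes the radius $r_0$.

\begin{theorem}[Rate of DOC]\label{thm:main}
Fix $a,b>0$ with $a+b<1$, and $\eta>0$. There are $B,M,c,C$, depending only on
$a,b,\eta$, such that the following holds under Assumption~\ref{ass:main}, for
every $n\ge C$ and $\varepsilon\in[e^{-cn},1)$. With probability at least
$1-Ce^{-cn}$, DOC produces an iterate with
$\|z_j-s\|\le\varepsilon\|z_0-s\|$ after at most
\[
2(1+\eta)\,\frac{\log(1/\varepsilon)}{\log(1/\rho)}+C
\]
projections.
\end{theorem}

\begin{proof}
Take $s=0$.

\emph{Parameters.} Choose $\varphi'>\varphi$ and $\psi'>\psi$ with
$\varphi'+\psi'<\pi/2$ and $\tan\varphi'\tan\psi'<\rho^{1/(1+\eta)}$. Set
\[
\kappa_0:=\min\{\sin\varphi'\cos\varphi',\ \sin\psi'\cos\psi'\},\qquad
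\omega:=\sin\frac{\pi/2-\varphi'-\psi'}2.
\]
Choose $\mu\in(0,1]$ so small that $A:=1+2\sqrt\mu/\kappa_0$ satisfies
$A^2\tan\varphi'\tan\psi'<\rho^{1/(1+\eta)}$. Define
\[
R_0:=1+\frac1{\kappa_0\sqrt\mu},\qquad
R_{2i+1}:=AR_{2i}\tan\varphi',\qquad R_{2i+2}:=AR_{2i+1}\tan\psi'.
\]
Choose $B\ge\max\{4,2/\omega\}$ so large that
\begin{equation}\label{eq:B}
R_{2B}\le\min\{\rho^{(B+3)/(1+\eta)},\ \omega/B\}.
\end{equation}
Next take $M$ large in terms of these choices, put $t:=1/M$, and take $n$ large
in terms of $M$. With $q:=\sqrt{1-\omega^2}$, let
\[
J_0:=\Bigl\lceil\pi M\Bigl(1+\frac{2\log M}{\log(1/q)}\Bigr)\Bigr\rceil,\qquad
J:=J_0+\Bigl\lceil\frac{(1+\eta)\log(1/\varepsilon)}{(B+3)\log(1/\rho)}\Bigr\rceil.
\]
The first $J$ iterations cost at most $2(B+3)J$ projections, which is within
the stated budget. We show that $\|z_J\|\le\varepsilon\|z_0\|$.

\emph{The event.} For $c$ small, Lemma~\ref{lem:explore} applies with
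$K=(B+3)J$. Given $U$ and the past, each probe $v$ has a fixed length and a
uniform direction. So, with probability at least $1-Ce^{-cn}$, the conclusions
of Lemma~\ref{lem:explore} hold and all $J$ probes satisfy
$|\theta_Z(v)-\bar\theta_Z(\|v\|)|\le t$ for both sets. We work on this event.
By Lemma~\ref{lem:ap}, $\bar\theta_X\le\varphi+t$ and $\bar\theta_Y\le\psi+t$
at all scales.

\emph{An error bound.} Write a unit vector $z\in E_X\oplus E_Y$ as
$e\cos\beta+e'\sin\beta$, with unit vectors $e\in E_X$, $e'\in E_Y$ and
$\beta\in[0,\pi/2]$. Letting the scale tend to $0$ in
Lemma~\ref{lem:explore}(ii) gives $\theta_{K_X}(e)\le\varphi+2t\le\varphi'$.
Hence $\langle e,x\rangle\le\|x\|\sin\varphi'$ for all $x\in X$. By the
triangle inequality for angles, every nonzero $x\in X$ makes an angle of at
least $\pi/2-\varphi'-\beta$ with $z$. Similarly, every nonzero $y\in Y$ makes
an angle of at least $\beta-\psi'$ with $z$. These two bounds sum to
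$\pi/2-\varphi'-\psi'$. Since the argument is unaffected by scaling $z$,
\begin{equation}\label{eq:EB}
\omega\|z\|\le\delta(z)\le\|z\|\qquad\text{for all }z\in E_X\oplus E_Y.
\end{equation}

For $j<J$, both $z_j$ and its candidate $z'$ are arguments of $P_X$, so
\eqref{eq:EB} applies to them. We may assume $z_j\ne0$. An acceptance gives
$\|z_{j+1}\|\le\|z_j\|/(B\omega)\le\|z_j\|/2$, while \eqref{eq:reject} applies
to a rejection. Since $q\ge1/2$, in both cases
\begin{equation}\label{eq:q}
\|z_{j+1}\|\le q\|z_j\|.
\end{equation}

\emph{Bad iterations.} Call $j<J$ \emph{bad} if $\bar\theta_X+\bar\theta_Y$
decreases by more than $t$ across the interval $[\|z_j\|/M,\,M\|z_j\|]$, and
\emph{good} otherwise. By \eqref{eq:q}, each scale belongs to at most
$1+2\log M/\log(1/q)$ of these intervals. The total decrease on $[0,\infty]$ is
at most $\pi$. Hence there are at most $J_0$ bad iterations.

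\emph{Good iterations.} Let $j$ be good, and rescale so that $\|z_j\|=1$. By
\eqref{eq:EB}, $M\omega\le\|v\|\le M$. So $\dist(z_j+v,X)/\|v\|$ is within
$1/(M\omega)$ of $\cos\theta_X(v)$. The latter lies in
$[\cos(\varphi+2t),1]\subset[M^{-1/2},1]$, so clipping does not increase this
error. Writing $\lambda_X=1/\cos^2\vartheta$, we get
\[
|\cos\vartheta-\cos\theta_X(v)|\le1/(M\omega).
\]
In particular, $\vartheta\le\varphi'$ for large $M$.

If $w\in E_X$ and $1/M\le\|w\|\le M$, then $|\theta_X(w)-\theta_X(v)|\le3t$,
because $j$ is good. Bounding shorter vectors trivially, we obtain
\[
\bigl|\dist(w,X)^2-\|w\|^2\cos^2\vartheta\bigr|
\le\frac{8\|w\|^2}{M\omega}+\frac1{M^2}
\qquad(w\in E_X,\ \|w\|\le M).
\]
Put $\kappa:=\max\{\sin\vartheta\cos\vartheta,\ \sin\varphi'\cos\varphi'\}$.
Then $\kappa_0\le\kappa\le1/2$ and $\lambda_X\kappa\le\tan\varphi'$. The numbers
$R_0,\dots,R_{2B}$ do not depend on $M$, so for large $M$ condition
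\eqref{eq:radial} holds with each of them as $R$. The same statements hold for
$Y$, with $\psi'$ in place of $\varphi'$.

All points computed in Step~2 lie in $E_X\oplus E_Y$, and
$[z_j]_{E_X}\le R_0$. Applying Lemma~\ref{lem:step} alternately, $2B$ times in
all, gives $\|z'\|\le[z']_{E_X}\le R_{2B}$. By \eqref{eq:B} and \eqref{eq:EB},
the candidate is accepted, and
\[
\|z_{j+1}\|\le\rho^{(B+3)/(1+\eta)}\|z_j\|.
\]
There are at least $J-J_0$ good iterations, and by \eqref{eq:q} the others do
not increase the error. Thus $\|z_J\|\le\varepsilon\|z_0\|$.
\end{proof}

\begin{remark}[Comparison with rates based on the smallest angle]
For random subspaces of dimensions $an$ and $bn$, the smallest principal angle
tends to $\pi/2-\varphi-\psi$; see \cite{Wachter}. Per pair of projections, this
angle gives the factor $\sin^2(\varphi+\psi)$ for alternating projections, and
$\tan^2\frac{\varphi+\psi}2$ for the relaxation tuned to it in \cite{FG1}. The
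factor $\rho=\tan\varphi\tan\psi$ is smaller than both whenever $a\ne b$. For
example, $m=n/100$ Gaussian measurements and a constraint of statistical
dimension $m/4$ correspond to $a=0.99$ and $b=0.0025$. The three factors are
then about $0.997$, $0.905$ and $0.498$.
\end{remark}

\section{Optimality of the rate}\label{sec:lower}

An \emph{algorithm} now means any randomized measurable procedure that calls
$P_X$ and $P_Y$ at adaptively chosen points and returns a point $\hat z$. We
make no linear-span assumption. Rotational invariance is a standard tool for
such bounds; compare \cite{SER}. We first let the algorithm know one set
completely.

\begin{lemma}\label{lem:lower}
Fix $a,b>0$ with $a+b<1$, and $\eta>0$. There are $c,C$, depending only on
these, such that the following holds for $n\ge C$ and $k\le cn$. Let $Y$ be a
fixed linear subspace of dimension $\lfloor bn\rfloor$, and let $s$ be uniform
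on its unit sphere. Let $X=s+L$, where $L$ is an independent uniform subspace of
dimension $\lfloor an\rfloor$. Every algorithm that knows $Y$ and calls $P_X$
at most $k$ times satisfies
\[
\EE\|\hat z-s\|^{-2}\le C\rho^{-2(1+\eta)k}.
\]
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic. Let $\Pi:=P_{L^\perp}$, so
that $P_Xz=z-\Pi z+\Pi s$. Reveal $\Pi s$ for free. Each call then amounts to a
product with $\Pi$.

Put $V_0:=\spn\{\Pi s\}$. After $i$ calls, $\Pi$ is known on an invariant
subspace $V_i$. We may take the next query to be a unit vector $q\perp V_i$,
and we set $V_{i+1}:=V_i+\spn\{q,\Pi q\}$. The computation below shows
inductively that, almost surely, $\dim V_i=2i+1$ and $\Pi$ has rank $i+1$ on
$V_i$. Define
\[
G_i:=Y\cap V_i^\perp,\qquad D_i:=\dist(s,V_i)^{-2},\qquad
H_i:=\|P_{G_i}s\|^{-2}\ge D_i.
\]
We follow $D_i$ and $H_i$ through one call.

\emph{Choosing the query.} Given the answers so far, the law of $(s,\Pi)$ is
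invariant under $(s,\Pi)\mapsto(Os,O\Pi O^\top)$ for every orthogonal $O$ that
is the identity on $G_i^\perp$. Indeed, these maps preserve the prior and fix
all past queries and answers. So the direction of $P_{G_i}s$ is conditionally
uniform in $G_i$ and independent of its length. With $G':=G_i\cap q^\perp$ and
$H':=\|P_{G'}s\|^{-2}$, the inverse moment of a beta variable gives
\begin{equation}\label{eq:half}
\EE H'\le(1+C/n)\,\EE H_i.
\end{equation}

\emph{Receiving the answer.} Now condition on $s$ as well. On
$(V_i+\RR s)^\perp$, which has dimension $n':=n-2i-2$, the map $\Pi$ is a
uniform projector of rank $m':=n-\lfloor an\rfloor-i-1$. Let $w$ be the unit
vector along $s-P_{V_i}s$. Since $\Pi s\in V_i$, we have $\Pi w=0$. Write
$q=\gamma w+q'$ with $q'\perp w$, and put $\sigma:=D_i\gamma^2/(1-\gamma^2)$.
Then
\begin{equation}\label{eq:sigma}
D_i+\sigma=\dist(s,V_i+\RR q)^{-2}\le H'.
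\end{equation}
The answer has the form
\[
\Pi q=tq'+\|q'\|\sqrt{t(1-t)}\,\xi,
\]
where $t\sim\mathrm{Beta}(m'/2,(n'-m')/2)$, and $\xi$ is an independent uniform
unit vector orthogonal to $V_i$, $s$ and $q$.

The vectors $\Pi q$ and $q-\Pi q$ are orthogonal. Their inner products with $w$
are $0$ and $\gamma$, and $\|q-\Pi q\|^2=\gamma^2+(1-t)(1-\gamma^2)$. Therefore
\begin{equation}\label{eq:D}
D_{i+1}=D_i+\frac\sigma{1-t}.
\end{equation}

Let $\ell$ be the unit vector along $P_{G'}s$, and let
$G'':=G'\cap\ell^\perp$. This space is orthogonal to $V_i$, $s$ and $q$, and its
dimension $d$ lies between $\lfloor bn\rfloor-2i-3$ and $bn$. Since
$G_{i+1}=G'\cap(\Pi q)^\perp$,
\begin{equation}\label{eq:H}
H_{i+1}=H'\Bigl(1+\frac{\langle\Pi q,\ell\rangle^2}{\|P_{G''}\Pi q\|^2}\Bigr).
\end{equation}
Here $P_{G''}q'=0$ and
$\langle q',\ell\rangle=-\gamma\langle w,\ell\rangle=-\gamma\sqrt{D_i/H'}$, so
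$\langle q',\ell\rangle^2=\|q'\|^2\sigma/H'$. Moments of chi-square ratios give
\[
A:=\EE\frac t{1-t}=\frac{m'}{n'-m'-2},\qquad
A':=\EE\|P_{G''}\xi\|^{-2}=\frac{n'-3}{d-2}.
\]
Because $\ell\perp G''$, they also give
$\EE[\langle\xi,\ell\rangle^2/\|P_{G''}\xi\|^2]\le1/(d-2)$. Expand the square in
\eqref{eq:H}. The cross term has mean zero, by the symmetry $\xi\mapsto-\xi$.
Together with \eqref{eq:D}, this gives the conditional estimates
\[
\EE H_{i+1}\le(1+C/n)H'+AA'\sigma,\qquad \EE D_{i+1}=D_i+(1+A)\sigma.
\]

\emph{A potential.} As $c\to0$ and $n\to\infty$, uniformly in $i\le cn$,
\[
AA'-(1+A)\longrightarrow\frac{1-a}{ab}-\frac1a=\rho^{-2}-1>0.
\]
For $\chi\in(0,1)$, put
\[
\Phi_i:=H_i-(1-\chi)D_i\ge\chi H_i,\qquad \Phi':=H'-(1-\chi)D_i\ge\chi H'.
\]
By \eqref{eq:sigma}, $\sigma\le\Phi'$. The conditional mean of $\Phi_{i+1}$ is
therefore at most
\[
\Bigl(1+AA'-(1-\chi)(1+A)+\frac C{\chi n}\Bigr)\Phi'.
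\]
By \eqref{eq:half}, $\EE\Phi'\le(1+C/(\chi n))\EE\Phi_i$. Taking $\chi$ and $c$
small and then $n$ large, we get
$\EE\Phi_{i+1}\le\rho^{-2(1+\eta)}\EE\Phi_i$.

Initially, $\Pi s=ts+\sqrt{t(1-t)}\,\xi$ with analogous variables $t$ and
$\xi\perp s$. Hence $H_0=1+\frac t{1-t}\|P_{Y\cap s^\perp}\xi\|^{-2}$, and
$\EE\Phi_0\le\EE H_0\le C$. Finally, treat $\hat z$ as query number $k+1$, so
that $\hat z\in V_k+\RR q$. By \eqref{eq:sigma} and \eqref{eq:half},
$\EE\|\hat z-s\|^{-2}\le\EE H'\le C\,\EE\Phi_k/\chi$, which proves the lemma.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $a,b>0$ with $a+b<1$, and $\eta>0$. Let $X=s+L_X$ and $Y=s+L_Y$, where $s$
is a uniform unit vector and $L_X,L_Y$ are uniform subspaces of dimensions
$\lfloor an\rfloor,\lfloor bn\rfloor$, all independent. There are $c,C$,
depending only on $a,b,\eta$, such that for $n\ge C$ every algorithm that uses
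at most $p\le cn$ projections in total satisfies
\[
\PP(\|\hat z-s\|\le\varepsilon)\le C\varepsilon^2\rho^{-(1+\eta)p}
\qquad\text{for all }\varepsilon>0.
\]
\end{theorem}

\begin{proof}
In every run, one of the two sets receives at most $p/2$ calls. By symmetry, it
suffices to bound the probability of success with at most $p/2$ calls to $P_X$.
So we stop the algorithm, with an arbitrary output, if it asks for more.

Reveal $Y$. Conditionally, $s$ is uniform on the sphere in $Y$ with center
$P_Y0$ and known radius $\|P_{L_Y}s\|$. After translation and scaling,
Lemma~\ref{lem:lower} applies. Since
$\EE\|P_{L_Y}s\|^{-2}=(n-2)/(\lfloor bn\rfloor-2)\le C$, the stopped algorithm
satisfies $\EE\|\hat z-s\|^{-2}\le C\rho^{-(1+\eta)p}$. Markov's inequality
completes the proof.
\end{proof}

\begin{corollary}[Minimax complexity]\label{cor:minimax}
Fix $a,b>0$ with $a+b<1$. Let $p^*(n,\varepsilon)$ be the least $p$ for which
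some algorithm, given $z_0$ and at most $p$ projections, achieves
$\|\hat z-s\|\le\varepsilon\|z_0-s\|$ with probability at least $1/2$ for all
data satisfying Assumption~\ref{ass:main}. If $\varepsilon\to0$ and
$\log(1/\varepsilon)=o(n)$, then
\[
p^*(n,\varepsilon)=(2+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\rho)}.
\]
\end{corollary}

\begin{proof}
For the upper bound, return the iterate $z_J$ from the proof of
Theorem~\ref{thm:main}. For the lower bound, take $z_0=0$. The instances of
Theorem~\ref{thm:lower} satisfy Assumption~\ref{ass:main} conditionally on
$(s,L_Y)$. Since $p^*=o(n)$ by the upper bound, we get
$C\varepsilon^2\rho^{-(1+\eta)p^*}\ge1/2$. Both bounds hold for every $\eta>0$.
\end{proof}

\begin{remark}[Scope]
A bound on $p$ is unavoidable in Theorem~\ref{thm:lower}, since $O(n)$
projections determine both affine subspaces exactly. The constants in
Theorem~\ref{thm:main} are large and have not been optimized. The model
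includes semidefinite recovery from Gaussian measurements. It does not include
the entrywise sampling tested in \cite{Barros}, for which we prove only the
convergence in Theorem~\ref{thm:global}.
\end{remark}

\end{document}
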